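\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\def\algname{{\tt EMA-Nesterov}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}\def\bm{\mathbf{m}}
\def\bg{\mathbf{g}}\def\be{\mathbf{e}}\def\bq{\mathbf{q}}\def\bu{\mathbf{u}}\def\bd{\mathbf{d}}
\def\E{\mathbb{E}}\def\cN{\mathcal{N}}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{EMA Is an Optimal Lookahead Filter: A Sharp $\kappa^{2/3}$ Law for Time-Invariant Acceleration of Optimizers That Track the Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lookahead wrapper is meant to accelerate a base optimizer without looking inside it. {\algname} does so by extrapolating along an exponential moving average (EMA) of past updates. Its existing guarantee, however, covers only gradient descent and worsens as the average lengthens. We determine what such wrappers achieve in the worst case on smooth, strongly convex objectives with condition number $\kappa$. We assume only that the base optimizer's deviation from the gradient is bounded in size by recent gradient variation, with memory $\tau$. This includes gradient momentum, EF21 and stale gradients, but not the normalization in Adam or Muon.

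We prove that {\algname} lowers the convergence time on this class from order $\tau\kappa$ to order $\tau\kappa^{2/3}$. No linear time-invariant lookahead filter improves on this by more than a constant factor: a filter that is faster on quadratics fails to converge on some finite-dimensional instance. We also find the order of the best convergence time at every EMA horizon. The optimal horizon has order $\tau\kappa^{1/3}$, and Nesterov's one-step lookahead gains at most a constant. Finally, when errors arise only from arbitrary delays of at most $D$ in the gradients of smooth convex components, {\algname} attains the optimal order $D\sqrt\kappa$.
\end{abstract}

\section{Introduction}

Optimizers used at scale carry state: momentum buffers, compressed gradient estimates, or gradients computed at old iterates. Lookahead methods \cite{zhang,snoo,yau} try to accelerate them from the outside, using only the trajectory. Yau et al.\ \cite{yau} argue that the lookahead direction should be a low-pass filter of the updates. For a base optimizer $\mathcal A_t$, their method {\algname} is
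\begin{equation}\label{eq:ema}
\by^t=\bx^t+\beta\bm^t,\qquad \bx^{t+1}=\mathcal A_t(\by^t),\qquad
\bm^{t+1}=\gamma\bm^t+(1-\gamma)(\bx^{t+1}-\bx^t),
\end{equation}
with $\bm^0=\mathbf 0$. We call $h:=1/(1-\gamma)$ its \emph{horizon}. The case $h=1$ is Nesterov's lookahead \cite{nesterov}.

The experiments in \cite{yau} favor horizons of a hundred steps or more. The accompanying theorem takes $\mathcal A_t$ to be gradient descent and gives convergence time $O(\sqrt{h\kappa})$, which favors $h=1$. This leaves three questions. Does the wrapper accelerate a base optimizer whose internals are unknown? Is a long horizon ever necessary? Would another filter do better than the EMA?

Existing theories of acceleration use more information or more control. Catalyst and RECAPP \cite{catalyst,recapp} run the base optimizer on modified objectives. Driggs et al.\ \cite{driggs} accelerate estimators whose mean-squared error is bounded by gradient variation, provided that the bias obeys an exact linear recursion. DREAM \cite{dream} treats one fixed delay. Relative gradient errors, which persist even when the query stands still, are a different model \cite{gannot,vasin,vg}. We keep an error bound of the kind used in \cite{driggs} and drop every condition on the direction of the error. Table~\ref{tab:compare} shows the outcome.

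\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
\toprule
{\bf Work}&{\bf Base optimizer}&{\bf Extrapolation}&{\bf Time}\\
\midrule
Yau et al.\ \cite{yau}&gradient descent&EMA, $h<\kappa$&$O(\sqrt{h\kappa})$\\
DREAM \cite{dream}&fixed delay $D$, large $\kappa$&generalized momentum&$O(D\sqrt\kappa)$\\
\midrule
Theorem~\ref{thm:upper}&any $\tau$-tracker&EMA, $h\asymp\tau\kappa^{1/3}$&$O(\tau\kappa^{2/3})$\\
Theorem~\ref{thm:lower}&worst $\tau$-tracker&any time-invariant filter&$\Omega(\tau\kappa^{2/3})$\\
Theorem~\ref{thm:horizon}&worst $\tau$-tracker&Nesterov, $h=1$&$\Theta(\tau\kappa)$\\
Theorem~\ref{thm:stale}&arbitrary delays $\le D$&EMA, $h\asymp D$&$O(D\sqrt\kappa)$\\
\bottomrule
\end{tabular}
\caption{Asymptotic number of iterations per constant-factor error reduction on smooth, strongly convex objectives. Trackers and filters are defined in Section~\ref{sec:setting}.}
\label{tab:compare}
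\end{table}

\paragraph{Our Contributions} For smooth, strongly convex objectives and the trackers of Assumption~\ref{as:track}, we answer all three questions.
\begin{itemize}[leftmargin=*]
\item We show that one tuning of {\algname} gives time $O(\tau\kappa^{2/3})$ for every $\tau$-tracker, whether it is biased, nonlinear or adversarial.
\item We prove a matching lower bound for all linear time-invariant lookahead filters, including those with infinite memory and signed weights. The exponent $2/3$ is already forced by EF21 with a suitable contractive compressor.
\item We show that the best time at horizon $h$ has order $\min\{\tau\kappa,\ \tau^2\kappa/h+\sqrt{h\tau\kappa}\}$. The horizon must therefore grow with $\kappa$ to give more than a constant gain.
\item We obtain time $O(D\sqrt\kappa)$ under arbitrary bounded delays in smooth convex components. This extends the accelerated rate of \cite{dream} to delays that vary across time and components, and to every $\kappa$.
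\end{itemize}

\section{Understanding Lookahead on a Base Optimizer with Memory}\label{sec:setting}

We minimize $f:\mathbb R^d\to\mathbb R$, with minimizer $\bx^\star$ and minimum $f^\star$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

\begin{assumption}\label{as:f}
The function $f$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$ and $\kappa=L/\mu$.
\end{assumption}

\textbf{Lookahead Filters.} Write the base update as $\mathcal A_t(\by^t)=\by^t-\alpha\bg^t$. A \emph{lookahead filter} consists of a learning rate $\alpha>0$ and real weights $(c_j)_{j\ge0}$, used as follows:
\begin{equation}\label{eq:filter}
\by^t=\bx^t+\sum_{j=0}^{t-1}c_j(\bx^{t-j}-\bx^{t-j-1}),\qquad \bx^{t+1}=\by^t-\alpha\bg^t .
\end{equation}
We exclude only $c_0=-1$, for which the next query ignores the current update. {\algname} has $c_j=\beta(1-\gamma)\gamma^j$. Sliding windows, mixtures of EMAs and power-law averages are also filters.

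\textbf{Trackers.} We measure the error of the base optimizer, and the variation of the gradient along the queries, by
\[
\be^t:=\bg^t-\nabla f(\by^t),\qquad
J_t:=\ip{\nabla f(\by^t)-\nabla f(\by^{t-1})}{\by^t-\by^{t-1}}\quad(t\ge1).
\]
Cocoercivity gives $\|\nabla f(\by^t)-\nabla f(\by^{t-1})\|^2\le LJ_t$.

\begin{assumption}[$\tau$-tracker]\label{as:track}
Let $\tau\ge1$. There are constants $J_0,\sigma\ge0$ and weights $w_j\ge0$ with $\sum_{j\ge0}w_j(1+1/\tau)^j\le\tau^2$ such that, for every adaptively chosen query sequence starting at $\bx^0$,
\begin{equation}\label{eq:track}
\E\|\be^t\|^2\le\sigma^2+L\sum_{j=0}^t w_j\,\E J_{t-j}\qquad(t\ge0).
\end{equation}
\end{assumption}

Here $J_0$ accounts for the initial state and $\sigma$ for persistent error. When $\sigma=0$, a tracker recovers the gradient if the query stops moving. While the query moves, it may err in any direction. Appendix~\ref{app:reduce} verifies the assumption for gradient momentum with varying coordinatewise rates, EF21 \cite{ef21}, SAG \cite{sag}, and incremental aggregated gradients \cite{iag}.

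\textbf{Convergence Time.} The \emph{worst-case time} $\cN$ of a filter is the infimum of those $N\ge1$ for which
\[
\E\|\by^t-\bx^\star\|^2=O(e^{-2t/N})
\]
in every dimension, for every $f$ satisfying Assumption~\ref{as:f}, every $\bx^0$, and every $\tau$-tracker with $\sigma=0$. The implied constant may depend on the instance. If there is no such $N$, then $\cN=\infty$.

\section{Optimal Low-Pass Lookahead}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:f} and~\ref{as:track} hold. Suppose that $\alpha\le1/(4\tau L)$, $\beta\in[0,1)$ and $(1-\beta)h\ge64\tau$. Put
\begin{equation}\label{eq:r}
r:=\frac1{16}\min\Big\{\frac{1-\beta}{h},\ \frac{\alpha\mu}{1-\beta}\Big\}.
\end{equation}
Then {\algname} satisfies, for all $T\ge0$,
\[
\E f(\bx^T)-f^\star\le h\,\big(f(\bx^0)-f^\star+J_0\big)(1+r)^{-T}+\frac{h\sigma^2}{\tau^2Lr},
\]
and the same bound holds at $\by^T$. In particular, the tuning
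\[
\alpha=\frac1{4\tau L},\qquad \beta=1-\kappa^{-1/3},\qquad h=64\tau\kappa^{1/3}
\]
gives $1/r=1024\,\tau\kappa^{2/3}$ and an error floor $O(\sigma^2/\mu)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Lookahead raises the effective learning rate to $\eta=\alpha/(1-\beta)$, and the errors then cost about $\eta\tau^2LJ_t$ per step. We construct a potential in which an EMA of horizon $h$ dissipates about $hJ_t$ per step. The safe effective learning rate is therefore proportional to the horizon.

\subsection{No Lookahead Filter Does Better}

On quadratics with exact gradients, filters can reach time $O(\sqrt\kappa)$. The next theorem shows that such speed is incompatible with convergence on all trackers.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge10$ and $N\ge1$. Suppose that a lookahead filter, applied to gradient descent, gives $y^t=O(e^{-t/N})$ on every scalar quadratic $\lambda x^2/2$ with $\lambda\in[\mu,L]$.
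\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\tau>0$ and $N<\max\{\tau,\tau^{2/3}\}\,\kappa^{2/3}/80$. Then there are a finite-dimensional $f$ satisfying Assumption~\ref{as:f}, a point $\bx^0$, and a deterministic base optimizer with
\[
\be^0=\mathbf 0,\qquad \|\be^t\|\le\tau\|\nabla f(\by^t)-\nabla f(\by^{t-1})\|\quad(t\ge1),
\]
for which $\by^t$ does not converge.
\item Let $\delta\in(0,1)$ and $N<(1-\delta)^{1/3}\kappa^{2/3}/128$. Then convergence fails, for some such $f$ and $\bx^0$, when the base optimizer is single-worker EF21,
\[
\bg^0=\nabla f(\by^0),\qquad \bg^t=\bg^{t-1}+\mathcal C\big(\nabla f(\by^t)-\bg^{t-1}\big),
\]
with some deterministic map $\mathcal C$ satisfying $\|\mathcal C(\mathbf v)-\mathbf v\|^2\le(1-\delta)\|\mathbf v\|^2$ for all $\mathbf v$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. If $\sum_j|c_j|<\infty$, then $\bx^t$ does not converge either, by \eqref{eq:filter}. For $\tau\ge1$, the base optimizer in (a) is a $\tau$-tracker with $w_0=\tau^2$. Thus, for $\tau\ge1$ and $\kappa\ge10$,
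\begin{equation}\label{eq:minimax}
\frac{\tau\kappa^{2/3}}{80}\ \le\ \inf_{\text{all filters}}\cN\ \le\ \inf_{\text{EMA filters}}\cN\ \le\ 4096\,\tau\kappa^{2/3}.
\end{equation}

The argument first shows that a filter without cycles must admit a Zames--Falb multiplier \cite{zf,lrp}. This step follows the ideas of Goujaud et al.\ \cite{gtd} on cycles and convex interpolation, and of Kharitenko and Scherer \cite{ks} on the necessity of multipliers when the dimension is free. We then view the multiplier as the generator of a random walk and apply the Wiener--Hopf factorization \cite{feller}. Harnack's inequality and the concavity of one factor limit the squared gain at time scale $N$ to order $N^3/(\tau^3L^2)$. Convergence in time $N$ requires a gain of order $1/\mu$ at that scale. Comparing the two gives the exponent $2/3$.

\textbf{Scope.} The bound \eqref{eq:minimax} concerns time-invariant filters and is not an oracle lower bound. A method may instead freeze its query until the gradient estimate is accurate. Multi-round compression \cite{neolithic} uses this idea to recover the $\sqrt\kappa$ dependence up to logarithms. Periodic wrappers such as \cite{zhang,snoo} also lie outside \eqref{eq:filter}. The compressor in (b) is constructed in the proof, and we make no claim about Top-$k$ specifically.

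\subsection{Choice of the EMA Horizon}

\begin{theorem}\label{thm:horizon}
For $\tau\ge1$, $\kappa\ge10$ and every horizon $h\ge1$, {\algname} satisfies
\[
\inf_{\alpha>0,\ \beta\in[0,1]}\cN\ \asymp\ \min\Big\{\tau\kappa,\ \frac{\tau^2\kappa}{h}+\sqrt{h\tau\kappa}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:horizon}. The base optimizer alone, with $\beta=0$, has worst-case time of order $\tau\kappa$. A horizon $h\le\tau$, including Nesterov's, improves this by at most a constant. The gain then grows like $h/\tau$ until $h\asymp\tau\kappa^{1/3}$, after which the $\sqrt h$ penalty seen in \cite{yau} takes over.

At the optimum, $h\asymp\sqrt{\tau\cN}$, so longer runs call for longer averages. The sweeps in \cite{yau} show the same trend, although their training problems lie outside our assumptions.

\subsection{Full Acceleration for Stale Gradients}

Delay alone does not create the $\kappa^{2/3}$ barrier, even if an adversary chooses it.

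\begin{theorem}\label{thm:stale}
Let $f=\frac1n\sum_if_i$ be $\mu$-strongly convex, with each $f_i$ convex and $L$-smooth. Let $D\ge1$ be an integer, and let
\[
\bg^t=\frac1n\sum_{i=1}^n\nabla f_i\big(\by^{t-j_i(t)}\big),\qquad 0\le j_i(t)\le\min\{t,D\},
\]
where the delays are otherwise arbitrary. With $\alpha=1/(144DL)$, $h=256D$ and $\beta=1-1/(2\sqrt\kappa)$, {\algname} satisfies
\[
f(\bx^T)-f^\star\le4\big(f(\bx^0)-f^\star\big)\Big(1+\frac1{8192\,D\sqrt\kappa}\Big)^{-T}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:stale}. The order matches the lower bound of Arjevani et al.\ \cite{ass} for span methods with delayed gradients. They asked whether it can be attained while updating at every step. DREAM \cite{dream} does so for a common fixed delay and sufficiently large $\kappa$, with a prefactor polynomial in $D$ and $\kappa$. The method of \cite{fang} allows varying delays but has quadratic dependence on their bound.

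\section{Conclusion}

For base optimizers that track the gradient of a smooth, strongly convex objective, the best worst-case time of a time-invariant lookahead filter has order $\tau\kappa^{2/3}$. One EMA attains it, and its horizon must be long. Our results are theoretical and the constants are not optimized. They do not cover non-convex objectives or the normalization steps of Adam and Muon.

\appendix

\section{Reduction of Existing Algorithms into Tracker Form}\label{app:reduce}

Let $f=\frac1n\sum_if_i$ with convex, $L$-smooth components; $n=1$ is allowed. Put $\Delta_i^t=\nabla f_i(\by^t)-\nabla f_i(\by^{t-1})$ and $J_{i,t}=\ip{\Delta_i^t}{\by^t-\by^{t-1}}$. Then $\|\Delta_i^t\|^2\le LJ_{i,t}$ and $J_t=\frac1n\sum_iJ_{i,t}$.

\textbf{Momentum, EF21 and SAG.} Suppose that $\bg^t=\frac1n\sum_i\bg_i^t$ and, for some $\delta\in(0,1]$,
\[
\E\sum_i\|\bg_i^t-\nabla f_i(\by^t)\|^2\le(1-\delta)\,\E\sum_i\|\bg_i^{t-1}-\nabla f_i(\by^t)\|^2 .
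\]
This holds for a gradient EMA whose coordinatewise rates lie in $[0,\sqrt{1-\delta}]$, for EF21 with $\delta$-contractive compressors, and for SAG when every sampling probability is at least $\delta$. Let $G_t=\frac1n\E\sum_i\|\bg_i^t-\nabla f_i(\by^t)\|^2\ge\E\|\be^t\|^2$. Young's inequality gives
\[
G_t\le(1-\delta/2)G_{t-1}+(2L/\delta)\,\E J_t .
\]
So \eqref{eq:track} holds with $w_j=(2/\delta)(1-\delta/2)^j$, $J_0=\delta G_0/(2L)$ and $\sigma=0$. For $\tau=4/\delta$ we have $\sum_jw_j(1+1/\tau)^j\le8/\delta^2\le\tau^2$.

\textbf{Stale Gradients.} In the setting of Theorem~\ref{thm:stale}, let $I_t=\{s:\max(1,t-D+1)\le s\le t\}$. Then
\begin{equation}\label{eq:staleerr}
\be^t=-\frac1n\sum_i\sum_{s=t-j_i(t)+1}^t\Delta_i^s,\qquad \|\be^t\|^2\le DL\sum_{s\in I_t}J_s .
\end{equation}
Hence Assumption~\ref{as:track} holds with $\tau=2D$, $w_j=D$ for $j<D$, and $w_j=0$ otherwise.

\section{Convergence Proof}

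\subsection{A One-Step Inequality}

{\bf Notation.} Assume $h\ge64$, $\alpha L\le1/4$ and $\beta\in[0,1)$. With $r$ from \eqref{eq:r}, put
\[
a=\frac{1-\beta}h,\quad \eta=\frac\alpha{1-\beta},\quad \nu=\beta\eta,\quad b=\frac{\nu(1-a)}a,\quad k=\frac h8,\quad \rho=2r,\quad \theta=\frac\rho a .
\]
Then $\alpha+\nu=\eta$, $\eta a=\alpha/h$, $\theta\le1/8$ and $\rho\le\eta\mu/8$. Also,
\begin{equation}\label{eq:small}
\frac{k\nu a}{1-a}\le\frac{\beta\alpha}7\le\frac{\min\{\alpha,\nu\}}7 .
\end{equation}
We drop the index $t$ and mark time $t+1$ by $+$. Write $\nabla=\nabla f(\by)$, $\bq=-\bm/\eta$ and $\bz=\by-b\bq$. Then \eqref{eq:ema} takes the quasi-hyperbolic form \cite{qhm}
\begin{equation}\label{eq:dyn}
\bq^+=(1-a)\bq+a\bg,\qquad \by^+=\by-\nu\bq^+-\alpha\bg,\qquad \bz^+=\bz-\eta\bg .
\end{equation}
In particular, $(1-a)(\bq^+-\bq)=a(\bg-\bq^+)$ and $\rho b\bq=\theta\nu\bq^+-\rho\nu\bg$. Define
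\[
F=f(\by)-f^\star,\quad E=\frac b2\|\bq\|^2,\quad R=\nu\ip\nabla\bq+\frac\alpha2\|\nabla\|^2,\quad U=\frac\rho{2\eta}\|\bz-\bx^\star\|^2,
\]
and the potential $V=(1+\theta)F+(1+a/2)E+kR+U$.

\begin{lemma}\label{lem:step}
For any sequence $\bg^t$ we have $V\ge F$, $f(\bx)-f^\star\le2V$ and $V_0\le(11/8+k\alpha L)F_0$. Moreover,
\begin{equation}\label{eq:step}
V^+\le(1-r)V-rU-\frac\alpha5\|\nabla\|^2-\frac\nu2\|\bq^+\|^2-\frac k4J^++(\alpha+k\alpha^2L)\|\be\|^2+X,
\end{equation}
where $X=\nu\ip{\bq^+}\be-\rho\ip\be{\bz-\bx^\star}-\rho\big(\ip\nabla{\by-\bx^\star}-F\big)$.
\end{lemma}

\begin{proof}
\emph{Size of the potential.} We have $|\nu\ip\nabla\bq|\le\frac\alpha2\|\nabla\|^2+\frac{\nu^2}{2\alpha}\|\bq\|^2$, and \eqref{eq:small} gives $\frac{k\nu^2}{2\alpha}\|\bq\|^2\le E/7$. With strong convexity, this yields
\begin{equation}\label{eq:size}
-\frac E7\le kR\le k\alpha\|\nabla\|^2+\frac E7,\qquad
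U\le\frac\rho\eta\|\by-\bx^\star\|^2+\frac{2\rho b}\eta E\le\frac{F+E}4 .
\end{equation}
Thus $V\ge F+E/2$. Since $\bx=\by+\nu\bq$ and $\|\nabla\|^2\le2LF$, smoothness gives
\[
f(\bx)-f^\star\le2F+L\nu^2\|\bq\|^2\le2F+E\le2V .
\]
The bound on $V_0$ follows from $\bq^0=\mathbf 0$.

\emph{Energy.} Convexity and \eqref{eq:dyn} give
\begin{equation}\label{eq:F}
F^+-F\le\ip{\nabla^+}{\by^+-\by}=J^+-\nu\ip\nabla{\bq^+}-\alpha\ip\nabla\bg .
\end{equation}
Also $E^+-E\le b\ip{\bq^+}{\bq^+-\bq}=\nu\ip{\bq^+}{\bg-\bq^+}$. Adding the two,
\begin{equation}\label{eq:one}
(F+E)^+-(F+E)\le J^+-\nu\|\bq^+\|^2+\nu\ip{\bq^+}\be-\frac\alpha2\|\nabla\|^2+\frac\alpha2\|\be\|^2 .
\end{equation}

\emph{Gradient variation.} Let $\Delta=\nabla^+-\nabla$, so that $J^+=-\ip\Delta{\nu\bq^++\alpha\nabla+\alpha\be}$. Expanding $R^+$ gives the identity
\[
R^+-R=-J^+-\alpha\ip\Delta\be+\frac\alpha2\|\Delta\|^2+\frac{\nu a}{1-a}\ip\nabla{\bg-\bq^+}.
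\]
Since $\|\Delta\|^2\le LJ^+$, the second term is at most $J^+/4+\alpha^2L\|\be\|^2$ and the third is at most $J^+/8$. The last inner product is at most $2\|\nabla\|^2+\frac12\|\be\|^2+\frac12\|\bq^+\|^2$. By \eqref{eq:small},
\begin{equation}\label{eq:two}
k(R^+-R)\le-\frac{5k}8J^++\frac{2\alpha}7\|\nabla\|^2+\frac\nu{14}\|\bq^+\|^2+\Big(\frac\alpha{14}+k\alpha^2L\Big)\|\be\|^2 .
\end{equation}

\emph{Distance.} By \eqref{eq:dyn},
\[
U^+-U=-\rho\ip\nabla{\by-\bx^\star}-\rho\ip\be{\bz-\bx^\star}+\theta\nu\ip\nabla{\bq^+}-\rho\nu\ip\nabla\bg+\frac{\rho\eta}2\|\bg\|^2 .
\]
Add $\theta$ times \eqref{eq:F}. Using $\rho\eta\le\theta\alpha+\rho\nu\le\alpha/4$ and $-2\ip\nabla\bg\le\|\be\|^2-\|\bg\|^2$, we get
\begin{equation}\label{eq:three}
(\theta F+U)^+-(\theta F+U)\le\frac18J^++\frac\alpha8\|\be\|^2-\rho\ip\nabla{\by-\bx^\star}-\rho\ip\be{\bz-\bx^\star}.
\end{equation}

\emph{Combination.} Add \eqref{eq:one}, \eqref{eq:two}, \eqref{eq:three} and $\frac a2(E^+-E)\le\frac\nu4\|\bq^+\|^2-4\rho E$. As $k\ge8$,
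\[
V^+-V\le-\rho(F+4E)-\frac{3\alpha}{14}\|\nabla\|^2-\frac\nu2\|\bq^+\|^2-\frac k4J^++(\alpha+k\alpha^2L)\|\be\|^2+X .
\]
Finally, \eqref{eq:size} and $rk\le1/128$ give $r(V+U)\le\rho(F+4E)+\alpha\|\nabla\|^2/128$. Since $3/14-1/128>1/5$, this proves \eqref{eq:step}.
\end{proof}

\subsection{General Trackers: Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The hypotheses imply those of Lemma~\ref{lem:step}. By convexity and Young's inequality,
\[
X\le\frac\nu2\|\bq^+\|^2+rU+\Big(\frac\nu2+\eta\Big)\|\be\|^2 .
\]
The total coefficient of $\|\be\|^2$ in \eqref{eq:step} is therefore at most $2\eta+k\alpha^2L$. By hypothesis, each of these two terms is at most $k/(16\tau^2L)$. Hence
\[
V_{t+1}\le(1-r)V_t-\frac k4J_{t+1}+\frac k{8\tau^2L}\|\be^t\|^2 .
\]
Put $\Lambda=1+r\le1+1/\tau\le2$. All second moments are finite, by induction on \eqref{eq:track}, and
\[
\sum_{t<T}\Lambda^{t+1}\E\|\be^t\|^2\le2\tau^2L\sum_{s<T}\Lambda^s\,\E J_s+\frac{2\sigma^2\Lambda^T}r .
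\]
Multiply the recursion by $\Lambda^{t+1}$, take expectations and sum. Each $J_s$ with $s\ge1$ has a nonpositive total coefficient, so
\[
\E V_T\le\Lambda^{-T}\Big(V_0+\frac k4J_0\Big)+\frac{k\sigma^2}{4\tau^2Lr}.
\]
Lemma~\ref{lem:step} gives $V_0\le hF_0/16$, and it bounds the suboptimality at $\bx^T$ and $\by^T$ by $2V_T$. \hfill$\square$

\subsection{Stale Gradients: Proof of Theorem~\ref{thm:stale}}\label{app:stale}

Here $k=32D$, $\nu\ge\alpha$ and $1/r=8192D\sqrt\kappa$. We bound $X$ more carefully. Substituting for $\bz$ gives
\begin{equation}\label{eq:X}
X=(1+\theta)\nu\ip{\bq^+}\be+\rho\big(F-\ip\bg{\by-\bx^\star}\big)-\rho\nu\ip\be\bg .
\end{equation}
Fix $t$. For $s\in I_t$, define
\[
\bd_s:=-\nu\bq^{t+1}-(\by^s-\by^{s-1})=\alpha\bg^{s-1}-\frac{\nu a}{1-a}\sum_{l=s}^t(\bg^l-\bq^{l+1}).
\]
Put $\mathcal J_t=\sum_{s\in I_t}J_s$ and $\mathcal D_t=\sum_{s\in I_t}\|\bd_s\|^2$. Since $\nu a/(1-a)\le2\alpha/h$, Cauchy--Schwarz gives
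\begin{equation}\label{eq:D}
\mathcal D_t\le3\alpha^2\sum_{l=\max(0,t-D)}^t\big(\|\bg^l\|^2+\|\bq^{l+1}\|^2\big).
\end{equation}

For every vector $\bd$ we have $|\ip{\Delta_i^s}\bd|\le\frac12J_{i,s}+\frac L2\|\bd\|^2$. Hence \eqref{eq:staleerr} yields
\[
\nu\ip{\bq^+}\be=\frac1n\sum_i\sum_{s=t-j_i(t)+1}^t\big(J_{i,s}+\ip{\Delta_i^s}{\bd_s}\big)\le\frac32\mathcal J_t+\frac L2\mathcal D_t .
\]
For the second term of \eqref{eq:X}, let $l=t-j_i(t)$. As in the treatment of shifted gradients in \cite{dgn}, convexity gives
\begin{align*}
f_i(\by^t)-f_i(\bx^\star)-\ip{\nabla f_i(\by^l)}{\by^t-\bx^\star}
&\le\ip{\nabla f_i(\by^t)-\nabla f_i(\by^l)}{\by^t-\by^l}\\
&=\sum_{s,s'=l+1}^t\big(J_{i,s}+\ip{\Delta_i^s}{\bd_s-\bd_{s'}}\big).
\end{align*}
Averaging over $i$ gives $F-\ip\bg{\by-\bx^\star}\le D(2\mathcal J_t+L\mathcal D_t)$. Also $-\ip\be\bg\le\|\nabla\|^2/4$. Since $\theta\le1/8$, $\rho D\le1/8$ and $\rho\nu\le\alpha/8$,
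\[
X\le2\mathcal J_t+L\mathcal D_t+\frac\alpha{30}\|\nabla\|^2 .
\]

Write $[\phi]=\sum_{t<T}\Lambda^{t+1}\phi_t$ with $\Lambda=1+r$, and note that $\Lambda^D\le2$. Equations \eqref{eq:staleerr} and \eqref{eq:D} give $[\mathcal J]\le2D[J^+]$, $[\|\be\|^2]\le2D^2L[J^+]$, and
\[
L[\mathcal D]\le12\alpha^2LD\,\big[\|\bg\|^2+\|\bq^+\|^2\big]\le\frac\alpha6\big[\|\nabla\|^2+\|\be\|^2+\|\bq^+\|^2\big].
\]
Sum \eqref{eq:step} with these weights. The coefficients of $[\|\nabla\|^2]$ and $[\|\bq^+\|^2]$ are nonpositive. The coefficient of $[J^+]$ is at most
\[
-8D+4D+2D^2L\Big(\frac{7\alpha}6+k\alpha^2L\Big)<0 .
\]
So $\Lambda^TV_T\le V_0\le2F_0$, and $f(\bx^T)-f^\star\le2V_T$ finishes the proof. \hfill$\square$

\section{Lower Bound Proof}\label{app:lower}

Fix $\tau>0$ and a filter that satisfies the quadratic hypothesis of Theorem~\ref{thm:lower}. Put $L'=L-\mu$, so that $L'\ge9\mu$ and $L'\ge0.9L$.

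\subsection{Fast Convergence Requires Large Gain}

Let $C(\zeta)=\sum_jc_j\zeta^j$. As an identity of formal power series, \eqref{eq:filter} reads
\begin{equation}\label{eq:K}
\sum_t(\by^t-\bx^0)\zeta^t=-K(\zeta)\sum_t\bg^t\zeta^t,\qquad
K(\zeta)=\frac{\alpha}{(1-\zeta)(1-\zeta C(\zeta))}-\alpha .
\end{equation}
We have $K(0)=0$, and the linear coefficient $\alpha(1+c_0)$ is nonzero.

Let $v_\lambda^t$ be the queries on $\lambda x^2/2$ with exact gradients and $x^0=1$. Their generating function is $v_\lambda(\zeta)=1/((1-\zeta)(1+\lambda K))$. By hypothesis it is analytic in $|\zeta|<e^{1/N}$. So are
\[
S:=(1-\zeta)v_\mu=\frac1{1+\mu K},\qquad H:=\frac{1-S}\mu=KS,\qquad P:=H+\frac1{L'} .
\]
Note that $H(0)=0$, $S(1)=0$ and $H(1)=1/\mu$.

We use a gain-margin argument, as in \cite{ups}. For $\lambda\in(\mu,L]$,
\[
(1-\zeta)\,v_\lambda\cdot\big(1+(\lambda-\mu)H\big)=S .
\]
At a zero of the last factor we would have $H<0$ and hence $S>1$, which is impossible. Thus $P$ omits $(-\infty,0]$. It is positive on the real axis, and $\sqrt P$ has positive real part. Harnack's inequality on $|\zeta-1|<1/N$ gives $P(1-\xi_0)\ge P(1)/4$ for $\xi_0:=1/(3N)$. Therefore
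\begin{equation}\label{eq:gain}
H(1-\xi_0)\ge\frac1{4\mu}-\frac3{4L'}\ge\frac1{8\mu}.
\end{equation}

\subsection{Cycles Can Be Reached from Rest}

Fix a period $n\ge2$. A \emph{mode} is a triple $(\zeta,u,e)\in\mathbb C^3$ with $\zeta^n=1$. Put $y=-H(\zeta)(u+e)$ and $z=y-u/L'$. Associate with the mode the vector in $\mathbb R^n$ whose entries are
\begin{equation}\label{eq:mode}
\re\big[z\bar u(1-\zeta^j)\big]\quad(1\le j<n),\qquad \tau^2|1-\zeta|^2|u+\mu y|^2-|e|^2 .
\end{equation}
A \emph{strict cycle} is a finite family of modes of one period whose vectors sum to a vector with all entries positive.

\begin{lemma}\label{lem:launch}
If a strict cycle exists, then the conclusion of Theorem~\ref{thm:lower}(a) holds. In addition, along the non-convergent run we have $\|\be^{t-1}\|\le\tau\|\nabla f(\by^t)-\nabla f(\by^{t-1})\|$ for $t\ge1$, and the vectors $\nabla f(\by^t)-\bg^{t-1}$ are pairwise distinct.
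\end{lemma}

\begin{proof}
\emph{The periodic orbit.} Give each mode its own copy of $\mathbb C=\mathbb R^2$, and multiply its $u,e,y,z$ by $\zeta^{-t}$. This defines periodic sequences $\bu^t,\hat\be^t,\hat\by^t,\hat\bz^t$. If $H=\sum_jH_j\zeta^j$, then $\hat\by^t=-\sum_{j\ge1}H_j(\bu^{t-j}+\hat\be^{t-j})$. Positivity in \eqref{eq:mode} says that
\begin{equation}\label{eq:strict}
\ip{\hat\bz^t}{\bu^t-\bu^s}>0\quad(s\not\equiv t\bmod n),\qquad
\|\hat\be^t\|<\tau\|\bu^t-\bu^{t-1}+\mu(\hat\by^t-\hat\by^{t-1})\| .
\end{equation}
Both sides of the second inequality are independent of $t$.

\emph{Removing the past.} Put $\tilde\be^0=\mathbf 0$ and $\tilde\be^t=\hat\be^t$ for $t\ge1$. Define
\[
\tilde\by^t=-\sum_{j=1}^tH_j(\bu^{t-j}+\tilde\be^{t-j}),\qquad \tilde\bz^t=\tilde\by^t-\bu^t/L' .
\]
The $H_j$ decay exponentially, so $\tilde\by^t-\hat\by^t\to\mathbf 0$. By periodicity, \eqref{eq:strict} holds with tildes in place of hats for all $t\ge t_0$, for some $t_0$.

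\emph{One more coordinate.} By \eqref{eq:K}, $v_\lambda^t$ is a polynomial in $\lambda$ of degree exactly $t$. Avoiding countably many values, choose $\lambda\in(\mu,L)$ such that the $v_\lambda^t$ are nonzero and pairwise distinct, and the increments $v_\lambda^t-v_\lambda^{t-1}$ are pairwise distinct. As $v_\lambda^t\to0$, we have $\inf_{s\ne t}|v_\lambda^s-v_\lambda^t|>0$ for each $t$. Let $v^t$ be a large multiple of $v_\lambda^t$. Put $\lambda'=\lambda-\mu$, $\vartheta=1-\lambda'/L'>0$, and
\[
\by^t=(\tilde\by^t,v^t),\quad \mathbf p^t=(\bu^t,\lambda'v^t),\quad \bz^t=\by^t-\mathbf p^t/L'=(\tilde\bz^t,\vartheta v^t),\quad \be^t=(\tilde\be^t,0).
\]

\emph{The objective.} Define affine functions $\psi_s(\bz)=\ip{\mathbf p^s}\bz-\vartheta\lambda'(v^s)^2/2$ for $s\ge0$. Then
\[
\psi_t(\bz^t)-\psi_s(\bz^t)=\ip{\tilde\bz^t}{\bu^t-\bu^s}+\frac{\vartheta\lambda'}2(v^t-v^s)^2 .
\]
For $t\ge t_0$, both terms are nonnegative. For the finitely many $t<t_0$, the first term is bounded uniformly in $s$, so the sum is nonnegative once the multiple is large enough. Hence the finite convex function $\psi=\sup_s\psi_s$ has $\mathbf p^t\in\partial\psi(\bz^t)$. Set
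\[
f(\by)=\frac\mu2\|\by\|^2+\min_\bz\Big\{\psi(\bz)+\frac{L'}2\|\by-\bz\|^2\Big\}.
\]
The second term is a Moreau envelope, so it is convex and $L'$-smooth. Thus $f$ satisfies Assumption~\ref{as:f}, and $\nabla f(\by^t)=\mu\by^t+\mathbf p^t$.

\emph{The run.} Put $\bg^t=\nabla f(\by^t)+\be^t$ and $\bx^0=\by^0$. Since $(1+\mu K)H=K$, these sequences satisfy \eqref{eq:K}. Moreover,
\[
\max\{\|\be^t\|,\|\be^{t-1}\|\}\le\tau\|\nabla f(\by^t)-\nabla f(\by^{t-1})\|\qquad(t\ge1).
\]
For $t\ge t_0$ this follows from \eqref{eq:strict}. For the other $t$ it follows by enlarging the multiple, because the gradient difference has last coordinate $\lambda(v^t-v^{t-1})\ne0$. The same coordinate makes the vectors $\nabla f(\by^t)-\bg^{t-1}$ distinct.

To define the base optimizer on other query sequences, project the fixed vector $\be^t$ onto the ball of radius $\tau\|\nabla f(\by^t)-\nabla f(\by^{t-1})\|$. Finally, $\bu^t$ is periodic and, by \eqref{eq:strict}, not constant. Hence $\mathbf p^t=\nabla f(\by^t)-\mu\by^t$ does not converge, and neither does $\by^t$.
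\end{proof}

\subsection{Absence of Cycles Limits the Gain}

Call $A(\zeta)=A_0-\sum_{j\ge1}A_j\zeta^j$ a \emph{ladder function} if $A_j\ge0$, $A_0>0$ and $\sum_{j\ge1}A_j\le A_0$. It is continuous on the closed unit disc and has positive real part inside. The map $\xi\mapsto A(1-\xi)$ is concave and nonnegative on $[0,1]$.

We use the Wiener--Hopf factorization for random walks \cite[Section XVIII.3]{feller} in the following form. Suppose that $M(\zeta)=m_0-\sum_{j\in\mathbb Z\setminus\{0\}}m_j\zeta^j$, with $m_j\ge0$, $m_0>0$ and $\sum_{j\ne0}m_j\le m_0$. Then $M=A\bar B$ on the unit circle for two ladder functions $A,B$.

\begin{lemma}\label{lem:mult}
Suppose that there is no strict cycle of any period. Then there are ladder functions $A,B$ whose product $\Pi=AB$ satisfies
\begin{align}
2|\Pi P|&\ge\tau^2|1-\zeta|^2|S|^2&&\text{on }|\zeta|=1,\label{eq:a}\\
2\Pi P\ge\tau^2\xi^2S^2,\qquad 2P&\ge\Pi H^2&&\text{at }\zeta=1-\xi,\ 0<\xi\le1,\label{eq:b}\\
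H(1-\xi)^2&\le4\Big(\frac{\xi'}\xi\Big)^3\frac{P(1-\xi')}{\Pi(1-\xi')}&&\text{for }0<\xi\le\xi'\le1.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
\emph{Separation.} For each $n$, the finite sums of vectors \eqref{eq:mode} form a convex cone that misses the open positive orthant. So there are nonnegative weights $m_j^{(n)},\ell_n$, of total mass one, for which the weighted sum of \eqref{eq:mode} is nonpositive on every mode. Index the nonzero residues $j$ in $(-n/2,n/2]$, and put $M_n=\sum_jm_j^{(n)}(1-\zeta^j)$. Taking $u=1$ gives
\begin{equation}\label{eq:sep}
\re\big[M_n(P+He)\big]\ge\ell_n\big(\tau^2|1-\zeta|^2|S-\mu He|^2-|e|^2\big)\qquad(\zeta^n=1,\ e\in\mathbb C).
\end{equation}

\emph{Passage to the limit.} Along a subsequence, $\ell_n\to\ell$ and $m_j^{(n)}\to m_j$ for every $j$. Put $M=1-\ell-\sum_{j\ne0}m_j\zeta^j$, and note that $\sum_{j\ne0}m_j\le1-\ell$. For continuous $\chi$, the average of $\chi M_n$ over the $n$th roots of unity tends to the mean of $\chi M$ on the circle. Indeed, this is immediate for monomials, and it extends by uniform approximation because $|M_n|\le2$. Testing \eqref{eq:sep} against nonnegative continuous functions shows that it holds on the whole circle with $M,\ell$ in place of $M_n,\ell_n$.

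The functions $H$ and $S$ are analytic near the closed disc and nonconstant, so they have finitely many zeros on the circle. If $\ell=0$, varying $e$ forces $MH=0$ and so $M=0$, although $M$ has mean one. If $\ell=1$, then $M=0$, and $e=0$ forces $(1-\zeta)S=0$. Both are impossible, so $0<\ell<1$.

Divide $M$ by $2\ell$ and factor it as $A\bar B$. The choices $e=0$ and $e=-\overline{MH}$ give
\begin{equation}\label{eq:bdry}
2\re[A\bar BP]\ge|\Phi|^2\quad\text{on }|\zeta|=1,\qquad\text{for }\Phi=\tau(1-\zeta)S\ \text{ and for }\Phi=ABH .
\end{equation}
This proves \eqref{eq:a}.

\emph{Moving inside the disc.} Since $B$ may vanish on the circle, let $B_\epsilon=B+\epsilon$ with $\epsilon>0$. By \eqref{eq:bdry},
\begin{equation}\label{eq:reg}
2\re\frac{AP}{B_\epsilon}\ge\Big|\frac\Phi{B_\epsilon}\Big|^2-\frac{2\epsilon\,\phi}{|B_\epsilon|^2}\quad\text{on }|\zeta|=1,\qquad \phi:=\max\{0,-\re(AP)\}.
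\end{equation}
At a zero of $B$, \eqref{eq:bdry} and $S(1)=0$ force $S=0$. There $P=1/\mu+1/L'>0$ and $\re A\ge0$, so $\phi=0$.

Fix an interior point. The Poisson integral there of $\epsilon/|B_\epsilon|^2$ is bounded as $\epsilon\to0$, because $\epsilon/|B_\epsilon|^2\le\re(1/B_\epsilon)$. On each compact set $\{\phi\ge\epsilon'\}$ with $\epsilon'>0$, the function $\epsilon/|B_\epsilon|^2$ tends to zero uniformly. Hence the Poisson integral of the last term in \eqref{eq:reg} tends to zero. Since $|\Phi/B_\epsilon|^2$ is subharmonic, we obtain
\[
2\re Q\ge|\Phi/B|^2\quad\text{in }|\zeta|<1,\qquad Q:=AP/B .
\]
At real points, the two choices of $\Phi$ give \eqref{eq:b}.

\emph{Comparing two scales.} As $\re Q\ge0$, Harnack's inequality says that $Q(x)(1-x)/(1+x)$ is nonincreasing on $[0,1)$. Thus
\[
A(1-\xi)^2H(1-\xi)^2\le2Q(1-\xi)\le4(\xi'/\xi)\,Q(1-\xi').
\]
Concavity gives $A(1-\xi)\ge(\xi/\xi')A(1-\xi')$, and \eqref{eq:c} follows.
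\end{proof}

\subsection{All Filters: Proof of Theorem~\ref{thm:lower}}

Suppose that there is no strict cycle, and put $\xi_1=\min\{1,5/\tau\}$. We claim that
\begin{equation}\label{eq:high}
H<1/L',\qquad P<2/L',\qquad S>8/9\qquad\text{on }[0,1-\xi_1].
\end{equation}
The first inequality implies the other two, and it holds at $0$. This settles the case $\tau\le5$. If $\tau>5$, multiplying the two inequalities in \eqref{eq:b} gives $2P\ge\tau\xi|SH|\ge5|SH|$ on the interval. At a point with $H=1/L'$, this would imply $4\ge5\cdot8/9$. So \eqref{eq:high} follows by continuity.

Since $1/(8\mu)>1/L'$, \eqref{eq:gain} and \eqref{eq:high} imply $\xi_0<\xi_1$. Apply \eqref{eq:c} to this pair, and bound $\Pi(1-\xi_1)$ from below using \eqref{eq:b}:
\[
\frac1{64\mu^2}\le H(1-\xi_0)^2\le\frac{8\xi_1}{\tau^2\xi_0^3}\cdot\frac{P(1-\xi_1)^2}{S(1-\xi_1)^2}\le\frac{48\cdot27\,\xi_1N^3}{\tau^2L'^2}.
\]
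As $L'\ge0.9L$, we get $N^3\ge\tau^2\kappa^2/(102400\,\xi_1)$. The bounds $\xi_1\le5/\tau$ and $\xi_1\le1$ now give
\[
N\ge\max\{\tau,\tau^{2/3}\}\,\kappa^{2/3}/80 .
\]
For smaller $N$ a strict cycle must exist, and Lemma~\ref{lem:launch} proves (a).

For (b), put $q=\sqrt{1-\delta}$ and $\tau=q/(1+q)\ge q/2$. The hypothesis implies $N<(\tau\kappa)^{2/3}/80$, so Lemma~\ref{lem:launch} applies. Let $\mathbf v^t=\nabla f(\by^t)-\bg^{t-1}$. Then
\[
\|\mathbf v^t\|\ge(1-\tau)\|\nabla f(\by^t)-\nabla f(\by^{t-1})\|,\qquad\text{so}\qquad \|\be^t\|\le\frac\tau{1-\tau}\|\mathbf v^t\|=q\|\mathbf v^t\| .
\]
The $\mathbf v^t$ are distinct. Define $\mathcal C(\mathbf v^t)=\mathbf v^t+\be^t$, and let $\mathcal C$ be the identity elsewhere. This map is $\delta$-contractive, and EF21 reproduces the run. \hfill$\square$

\subsection{A Fixed Horizon: Proof of Theorem~\ref{thm:horizon}}\label{app:horizon}

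\textbf{Upper Bound.} Take $\alpha=1/(4\tau L)$. Theorem~\ref{thm:upper} gives $\cN\le4/r$. For $\beta=0$ the iterates do not depend on $h$, so we may apply it with $h=64\tau$ and get $\cN\lesssim\tau\kappa$. This suffices when $h<64\tau$ or $h>\tau\kappa$. In the remaining range, the choice $1-\beta=\max\{64\tau/h,\sqrt{h/(\tau\kappa)}\}$ gives $\cN\lesssim\tau^2\kappa/h+\sqrt{h\tau\kappa}$.

\textbf{Lower Bound.} Fix $\alpha>0$ and $\beta\in[0,1]$ with $\cN<\infty$, and let $N>\cN$. The quadratic hypothesis holds, and Lemma~\ref{lem:launch} excludes strict cycles. So \eqref{eq:gain}, \eqref{eq:high} and Lemma~\ref{lem:mult} apply. We use the variable $s=(1-\zeta)/\zeta$, and put
\[
a=\frac{1-\beta}h,\qquad \bar b=1+\frac\beta h\in[1,2],\qquad \omega=\sqrt{\alpha L/h},\qquad \Gamma=a+\bar b\alpha L .
\]
With $p_\lambda=s(s+a)+\alpha\lambda(\bar bs+1/h)$, equation \eqref{eq:K} gives
\[
K=\frac{\alpha(\bar bs+1/h)}{s(s+a)},\qquad S=\frac{p_0}{p_\mu},\qquad P=\frac{p_L}{L'p_\mu},\qquad p_L=s^2+\Gamma s+\omega^2 .
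\]

\emph{Step 1: the learning rate is small.} On $\zeta\in[-1,0]$, the function $1+LK$ is finite, equals $1$ at $0$, and has no zero because $v_L$ is analytic. At $\zeta=-1$ we have $K\le-\alpha/4$. Hence $\alpha L<4$. If $\tau\ge10$, then $\zeta=1-\xi_1$ has $s\le10/\tau$, and \eqref{eq:high} gives $\alpha/s\le K=H/S\le2/L$ there. In all cases, $\alpha L\lesssim1/\tau$.

\emph{Step 2: the slowest quadratic.} The point $\zeta=1-\xi_0$ has $s\ge1/(3N)$. There $K\ge H\ge1/(8\mu)$, that is,
\[
s(s+a)\le8\alpha\mu(\bar bs+1/h).
\]
If $s\le32\alpha\mu$, then $N\gtrsim1/(\alpha\mu)\gtrsim\tau\kappa$ and we are done. Otherwise $s(s+a)\le16\omega^2/\kappa$. With $s_0:=\max\{a,\omega/\sqrt\kappa\}$, this gives
\begin{equation}\label{eq:slow}
N\gtrsim\frac{\kappa s_0}{\omega^2}\ge\frac{\sqrt\kappa}\omega\gtrsim\sqrt{h\tau\kappa}.
\end{equation}

\emph{Step 3: comparing two scales.} Let $s_1=\max\{\omega,\Gamma\}$, so that $s_0\le s_1\le9$. At $s=s_0$ we have $1/H=1/K+\mu\le3Ls_0^2/\omega^2$. At $s=s_1$ we have $0<K\le2/L$, so $P\le4/L$ and $S\ge5/6$. Let $\xi'=s_1/(1+s_1)$ and $\Pi_1=\Pi(1-\xi')$. Applying \eqref{eq:c} with $\xi=s_0/(1+s_0)$ gives
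\begin{equation}\label{eq:s0}
s_0\gtrsim\frac{\omega^4\,\Pi_1}{Ls_1^3}.
\end{equation}

We claim that $\Pi_1\gtrsim L\tau^2s_1^3/\Gamma$. If $\Gamma\ge\omega$, this follows from \eqref{eq:b}. Otherwise $s_1=\omega<2$, and we choose $\zeta$ on the unit circle with $|s|=|1-\zeta|=\omega$. There $s^2=-\omega^2(1+s)$, so $p_L=(\Gamma-\omega^2)s$. Using $\omega^2\le\Gamma<\omega$ and $|s+a|^2=(1-a)\omega^2+a^2\ge\omega^2/4$, we find
\[
|p_L|\le\Gamma\omega,\qquad |p_0|\ge\omega^2/2,\qquad |p_\mu|\le3\omega^2 .
\]
So \eqref{eq:a} gives $|\Pi(\zeta)|\ge L'\tau^2\omega^3/(24\Gamma)$. To transfer this bound to $1-\xi'$, note that $\omega\le3\xi'$, and hence
\[
|1-\zeta^j|\le3\min\{1,j\xi'\}\le6\big(1-(1-\xi')^j\big).
\]
A ladder function is a nonnegative combination of $1$ and the functions $1-\zeta^j$. Therefore $|\Pi(\zeta)|\le36\,\Pi_1$, which proves the claim.

\emph{Step 4: conclusion.} The claim and \eqref{eq:s0} give $s_0\Gamma\gtrsim\tau^2\omega^4$. If $a>\alpha L$, then $\Gamma\le3s_0$, so $s_0/\omega^2\gtrsim\tau$, and \eqref{eq:slow} gives $N\gtrsim\tau\kappa$. If $a\le\alpha L$, then $\Gamma\le3h\omega^2$, so $s_0/\omega^2\gtrsim\tau^2/h$. In that case \eqref{eq:slow} gives $N\gtrsim\tau^2\kappa/h+\sqrt{h\tau\kappa}$. \hfill$\square$

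\end{document}
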